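\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\title{Persistence of Error Bounds for Convex Constraint Systems:\\ A Converse to the Theorems of Hoffman and Robinson}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex constraint system has a Lipschitz error bound if it is polyhedral (Hoffman) or satisfies a Slater-type condition (Robinson), and both properties survive small linear perturbations. We prove a converse. Local error bounds hold throughout an open set of linear perturbations if and only if each perturbed system either satisfies Robinson's condition, or has a locally polyhedral solution set and admits Lagrange multipliers. The existence of multipliers throughout the open set is already sufficient. This yields an exact formula for the radius of metric subregularity of a convex multifunction under linear perturbations. We then characterize the convex systems for which Hoffman's theorem holds in full, globally and with a constant independent of the right-hand side, on an open set of matrices. For semialgebraic systems, the existence of multipliers is again sufficient. The results are applied to semi-infinite and conic systems. In particular, a $p\times p$ linear matrix inequality in $n<p(p+1)/2$ variables without a Slater point can keep its error bounds under all small perturbations only if $n+1$ is a triangular number.
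\end{abstract}

\section{Introduction}

The aim of this paper is to determine which convex constraint systems keep an error bound under all small linear perturbations of their data. Two classes of such systems have long been known. Hoffman \cite{Hof} proved that the distance to the solution set of a feasible system of linear inequalities is at most a constant times the residual, the constant depending only on the matrix. Robinson \cite{Rob} proved a local estimate of the same kind for convex systems satisfying a Slater-type condition. Many other convex systems have error bounds. Since data are seldom exact, one would like to know which of those bounds can be relied upon.

The behavior of error bounds under perturbation was analyzed for linear systems by Luo and Tseng \cite{LT} and Az\'e and Corvellec \cite{AC}, for convex inequalities by Deng \cite{Deng}, and for conic systems by Zheng and Ng \cite{ZN05}. Subdifferential criteria were given by Ngai, Kruger and Th\'era \cite{NKT} in 2010 and by Kruger, L\'opez and Th\'era \cite{KLT} in 2018. Our starting point is the work of Wei, Th\'era and Yao \cite{WTY}, continued in \cite{WTY2}. For a convex $f$ with $f(\bar x)=0$, they show that the small linear perturbations of $f$ vanishing at $\bar x$ have local error bounds there \emph{with a common constant} if and only if
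\begin{equation}\label{eq:WTY}
\inf_{\|h\|=1}f'(\bar x,h)\ne0 .
\end{equation}
A common constant is a strong requirement. The function $f(x)=|x_1|$ on $\R^2$ violates \eqref{eq:WTY} at the origin, although Hoffman's theorem applies to all its linear perturbations. Thus \eqref{eq:WTY} decides whether the constants stay bounded, but not whether the error bound can be lost. We say that an error bound \emph{persists} if every small linear perturbation has one, with a constant that may depend on the perturbation. The size of the smallest \emph{smooth} perturbation that destroys an error bound was found by Dontchev, Gfrerer, Kruger and Outrata \cite{DGKO}. They point out that linear perturbations behave differently, and their formulas do not cover this case.

We characterize persistence of local error bounds for every system $Ax+b\in\Phi(x)$ in finitely many variables, where $\Phi$ has a closed convex graph. Wherever Robinson's condition fails, persistence forces the solution set to be locally polyhedral. Moreover, error bounds persist as soon as Lagrange multipliers do (Theorem~\ref{thm:local}). An exact formula for the radius under linear perturbations follows (Theorem~\ref{thm:radius}). Our second main result concerns the full conclusion of Hoffman's theorem, a global bound that is uniform in $b$. It holds on an open set of matrices $A$ exactly when local error bounds persist and, locally in $A$, only finitely many faces of the graph are met along a segment by systems violating Robinson's condition. For semialgebraic graphs this finiteness is automatic, so the existence of multipliers for all nearby matrices and all right-hand sides implies Hoffman's inequality (Theorem~\ref{thm:hoffman}).

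The closest earlier converses are the characterizations of polyhedra by Mirkil \cite{Mir}, Klee \cite{Klee}, and Walkup and Wets \cite{WW}. They assume closedness of projections, or Lipschitz behavior of parallel sections, in \emph{all} directions. Here the open set of matrices may be arbitrarily small, and the graph need not be polyhedral. For a single conic system, Pataki \cite{Pat} related closedness of linear images to feasibility of tangent directions, and we use a condition of that kind. Stable closedness was studied from the generic point of view in \cite{BM,DP}, and for the semidefinite cone by Jiang and Sturmfels \cite{JS}.

Section~2 fixes the notation and collects three lemmas. Section~3 contains the main results. Section~4 treats semi-infinite systems, global error bounds for conic systems, and linear matrix inequalities. Section~5 concludes.

\section{Preliminaries}

Let $n\ge1$, let $\R^n$ carry the Euclidean norm, and let $Y\neq\{0\}$ be a real Banach space with closed unit ball $\mathbf B_Y$. Let $\Phi:\R^n\rightrightarrows Y$ have a nonempty closed convex graph $G$. For a linear map $A\in\mathcal L(\R^n,Y)$ and $b\in Y$, the \emph{system} $(A,b)$ is
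\[
Ax+b\in\Phi(x).
\]
Its solution set is denoted by $S(A,b)$, or simply $S$. The choice $\Phi(x)=\{t\in\R:t\ge f(x)\}$ gives one convex inequality. The choice $\Phi(x)=\{y\in C(I):y(i)\ge f_i(x)\ \forall i\in I\}$ gives a semi-infinite system. A constant cone $\Phi\equiv K$ gives a conic linear system.

The system has a \emph{local error bound} at $\bar x\in S$ if, for some $\tau>0$,
\begin{equation}\label{eq:EB}
d(x,S)\le\tau\,d(Ax+b,\Phi(x))
\end{equation}
for all $x$ near $\bar x$. It has a \emph{global error bound} if \eqref{eq:EB} holds for all $x$.

For a convex set $D$ and $z\in D$, we write
\[
R_D(z)=\R_+(D-z),\qquad T_D(z)=\operatorname{cl}R_D(z),\qquad N_D(z)=R_D(z)^\circ
\]
for the cones of feasible, tangent and normal directions. The subscript is omitted when $D=G$. One checks directly that
\begin{equation}\label{eq:move}
R_D(z+v)=R_D(z)+\R v\quad\text{whenever } z+2v\in D .
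\end{equation}
A convex set $D\subseteq\R^n$ is \emph{polyhedral at} $z$ if $R_D(z)$ is a polyhedral cone. In that case $D$ coincides with $z+R_D(z)$ near $z$.

Put $L_A=\{(h,Ah):h\in\R^n\}$ and $\pi_A(x^*,y^*)=x^*+A^*y^*$. To a solution $x$ we associate the point $z=(x,Ax+b)\in G$. Then $\pi_AN(z)\subseteq N_S(x)$. The \emph{basic constraint qualification} (BCQ) holds at $x$ if this inclusion is an equality. Equivalently, every linear function that attains its maximum over $S$ at $x$ has a Lagrange multiplier there.

A feasible system is \emph{regular} if it satisfies Robinson's condition
\[
\R_+\{y-Ax-b:(x,y)\in G\}=Y,
\]
and \emph{singular} otherwise. For inequality systems, regularity is Slater's condition. If $Y=\R^m$, separation shows that the system is singular exactly when $N(z)\cap L_A^\perp\ne\{0\}$ at one, and hence at every, solution. For a regular system and $x_0\in S$, the Robinson--Ursescu theorem \cite{Rob,Urs} gives $\delta>0$ such that
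\begin{equation}\label{eq:RU}
\delta\mathbf B_Y\subseteq\{y-Ax-b:(x,y)\in G,\ \|x-x_0\|\le1\}.
\end{equation}
By convexity, \eqref{eq:RU} implies Robinson's estimate
\begin{equation}\label{eq:Rob}
d(x,S)\le\delta^{-1}(1+\|x-x_0\|)\,d(Ax+b,\Phi(x))\quad\text{for all }x\in\R^n.
\end{equation}

The first lemma is the standard link between error bounds and bounded multipliers (cf.\ \cite{ZN07}).

\begin{lemma}\label{lem:mult}
Let $x\in S$ and $z=(x,Ax+b)$.
\begin{itemize}
\item[\rm(a)] If \eqref{eq:EB} holds near $x$, then every $u\in N_S(x)$ equals $\pi_A(x^*,y^*)$ for some $(x^*,y^*)\in N(z)$ with $\|y^*\|\le\tau\|u\|$.
\item[\rm(b)] If $x$ is the projection of $q$ onto $S$ and $u=q-x$ has such a representation, then \eqref{eq:EB} holds at $q$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\ip{u}{x'-x}\le\|u\|\,d(x',S)$, the point $z$ is a local minimizer over $G$ of the continuous convex function $(x',y')\mapsto\tau\|u\|\,\|y'-Ax'-b\|-\ip{u}{x'-x}$. The sum rule gives the assertion.

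(b) For $y\in\Phi(q)$ we have $\ip{x^*}{q-x}+\ip{y^*}{y-Ax-b}\le0$. Hence
\[
\|u\|^2=\ip{x^*+A^*y^*}{q-x}\le\ip{y^*}{Aq+b-y}\le\tau\|u\|\,\|Aq+b-y\|.\qedhere
\]
\end{proof}

The second lemma goes back to Mirkil \cite{Mir} and Klee \cite{Klee}. We include a short proof.

\begin{lemma}\label{lem:klee}
A convex cone $C\subseteq\R^n$ containing $0$ is polyhedral if $C+\R v$ is closed for every $v\in C$.
\end{lemma}

\begin{proof}
Taking $v=0$ shows that $C$ is closed. We use induction on $n$, the case $n=1$ being trivial. Let $v\in C\setminus\{0\}$. Since $C+\R v+\R c=C+\R(v+c)$ for $c\in C$, the image of $C$ in $\R^n/\R v$ satisfies the hypothesis. Thus $R_C(v)=C+\R v$ is polyhedral. If $C$ contains a line $\R v$, we are done. Otherwise $C$ is generated by its extreme rays. Near any unit vector $v\in C$ it coincides with $C+\R v$, so no other unit vector near $v$ spans an extreme ray. By compactness there are finitely many extreme rays.
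\end{proof}

We call a system \emph{flat} at a solution $x$ if $S$ is polyhedral at $x$ and BCQ holds at $x$. The last lemma expresses flatness by a test on directions, of the type used in \cite{Pat}.

\begin{lemma}\label{lem:flat}
Let $x\in S$, $z=(x,Ax+b)$ and $R=R(z)$.
\begin{itemize}
\item[\rm(a)] The system is flat at $x$ if and only if
\begin{equation}\label{eq:test}
L_A\cap\operatorname{cl}(R+\R v)\subseteq R+\R v\quad\text{for all }v\in R\cap L_A .
\end{equation}
\item[\rm(b)] The system is flat at all its solutions if and only if $L_A\cap T(z')\subseteq R(z')$ for every point $z'$ associated with a solution.
\item[\rm(c)] If the system is flat at $x$, it has a local error bound at $x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $C=R_S(x)=\{h:(h,Ah)\in R\}$ and $Q=\pi_AN(z)\subseteq C^\circ$. Let $h\in C$ and $v=(h,Ah)$. Then $Q\cap h^\perp=\pi_A(N(z)\cap v^\perp)$, and the bipolar theorem gives
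\[
(Q\cap h^\perp)^\circ=\{h':(h',Ah')\in\operatorname{cl}(R+\R v)\}.
\]
Thus \eqref{eq:test} says that $(Q\cap h^\perp)^\circ=C+\R h$ for all $h\in C$. This is true if $C$ is polyhedral and $Q=C^\circ$. Conversely, if it is true, then $C$ is polyhedral by Lemma~\ref{lem:klee}, and taking polars gives $\operatorname{cl}(Q\cap h^\perp)=C^\circ\cap h^\perp$. Every face of $C^\circ$ has this form. Hence $Q$ contains the relative interior of every face of $C^\circ$, and $Q=C^\circ$.

(b) This follows from (a) and \eqref{eq:move}.

(c) Choose a multiplier for each of finitely many generators of $C^\circ$. By Carath\'eodory's theorem there is $\tau$ such that every $u\in C^\circ$ equals $\pi_A\xi$ with $\xi=(x^*,y^*)\in N(z)$ and $\|y^*\|\le\tau\|u\|$. Let $q$ be near $x$, let $x'$ be its projection onto $S$, and put $z'=(x',Ax'+b)$. Then $u=q-x'$ lies in $C^\circ\cap(x'-x)^\perp$. The corresponding $\xi$ vanishes on $z'-z$, so $\xi\in N(z')$. Now apply Lemma~\ref{lem:mult}(b).
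\end{proof}

\section{Persistence of Error Bounds for Convex Constraint Systems}

We first study local error bounds at a fixed solution, and then global error bounds that are uniform in the right-hand side.

\subsection{Persistence of Local Error Bounds}

Fix $\bar z=(\bar x,\bar y)\in G$ and consider the systems
\begin{equation}\label{eq:pointed}
\bar y+A(x-\bar x)\in\Phi(x),
\end{equation}
all of which are solved by $\bar x$.

\begin{theorem}\label{thm:local}
For an open set $U\subseteq\mathcal L(\R^n,Y)$, the following statements are equivalent:
\begin{itemize}
\item[\rm(i)] for every $A\in U$, system \eqref{eq:pointed} has a local error bound at $\bar x$;
\item[\rm(ii)] for every $A\in U$, system \eqref{eq:pointed} satisfies BCQ at $\bar x$;
\item[\rm(iii)] for every $A\in U$, system \eqref{eq:pointed} is regular or is flat at $\bar x$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:mult}(a) gives (i)$\Rightarrow$(ii). Estimate \eqref{eq:Rob} and Lemma~\ref{lem:flat}(c) give (iii)$\Rightarrow$(i).

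(ii)$\Rightarrow$(iii): Let $A\in U$ give a singular system. Replacing $\Phi(x)$ by $\Phi(\bar x+x)-\bar y-Ax$, we may assume that $\bar z=0$ and $A=0$. Put $S=S(0,0)$ and $C=R_S(0)$. We must show that $C$ is polyhedral. The idea is that a small perturbation can cut $S$ down to any of its exposed faces through $0$.

By singularity, there is $e\in Y$ outside the cone $\R_+\{y:(x,y)\in G\}$. Let $u\in C^\circ$. By BCQ, there is $y^*$ with $(u,y^*)\in N(0)$. Define
\[
Bh=-\varepsilon\ip uh e,
\]
where $\varepsilon>0$ is so small that $B\in U$ and $\varepsilon\ip{y^*}e<1$. We claim that
\begin{equation}\label{eq:cut}
S(B,0)=S\cap u^\perp .
\end{equation}
Indeed, let $(x,Bx)\in G$. The choice of $e$ excludes $\ip ux<0$. On the other hand, $(u,y^*)\in N(0)$ gives $\ip ux(1-\varepsilon\ip{y^*}e)\le0$. Hence $\ip ux=0$, so $Bx=0$ and $x\in S$. The reverse inclusion is clear.

Applying BCQ to the system $(B,0)$ and using \eqref{eq:cut}, we obtain
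\[
(C\cap u^\perp)^\circ=\pi_BN(0)\subseteq\pi_0N(0)+\R u=C^\circ+\R u\subseteq(C\cap u^\perp)^\circ .
\]
Thus $C^\circ+\R u$ is closed for every $u\in C^\circ$. By Lemma~\ref{lem:klee}, $C^\circ$ is polyhedral, and so is $\operatorname{cl}C$. Taking polars in the last display gives $\operatorname{cl}(C\cap u^\perp)=(\operatorname{cl}C)\cap u^\perp$. Hence $C$ contains the relative interior of every face of $\operatorname{cl}C$, and $C=\operatorname{cl}C$.
\end{proof}

\begin{remark}
Openness of $U$ is essential. For an individual system, BCQ at every solution does not imply a local error bound \cite{BBT}. An error bound also places no restriction on the shape of $S$, as the inequality $d(x,S)\le0$ shows.
\end{remark}

Borwein and Moors \cite{BM} proved that closedness of the linear image of a cone is stable for almost all linear maps; see also \cite{DP}. Theorem~\ref{thm:local} identifies exactly when it is stable.

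\begin{corollary}
Let $K\subseteq\R^m$ be a closed convex cone and let $U$ be an open set of linear maps $\Lambda:\R^m\to\R^n$. Then $\Lambda K$ is closed for all $\Lambda\in U$ if and only if, for each $\Lambda\in U$, either $K\cap\ker\Lambda=\{0\}$ or $\Lambda K$ is polyhedral.
\end{corollary}

\begin{proof}
For the system $\Lambda^*x\in K^\circ$ we have $\pi_{\Lambda^*}N(0)=\Lambda K$ and $N_S(0)=\operatorname{cl}\Lambda K$. So at the origin BCQ means that $\Lambda K$ is closed, and flatness means that it is polyhedral. Regularity means that $K\cap\ker\Lambda=\{0\}$.
\end{proof}

For the rest of this section, $Y=\R^m$ is Euclidean. The \emph{linear radius of metric subregularity} of $\Phi$ at $\bar z$ is
\[
\operatorname{rad}(\Phi,\bar z)=\inf\{\|A\|:\text{\eqref{eq:pointed} has no local error bound at }\bar x\},
\]
where $\|A\|$ is the operator norm and $\inf\emptyset=+\infty$. Put $R=R(\bar z)$. Let $\Gamma$ be the set of triples $(\xi,v,w)$ such that
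\[
\xi=(x^*,y^*)\in N(\bar z),\quad\|y^*\|=1,\quad v\in R,\quad w\in\operatorname{cl}(R+\R v)\setminus(R+\R v),\quad v,w\in\xi^\perp .
\]
For a nonzero subspace $P\subseteq\R^n\times\R^m$, put $\operatorname{slope}P=\sup\{\|y\|/\|x\|:0\ne(x,y)\in P\}\in[0,+\infty]$.

\begin{theorem}\label{thm:radius}
One has
\[
\operatorname{rad}(\Phi,\bar z)=\inf_{(\xi,v,w)\in\Gamma}\max\bigl\{\|x^*\|,\ \operatorname{slope}\spn\{v,w\}\bigr\}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:local} to open balls centered at $0$. It shows that the radius is the infimum of $\|A\|$ over the systems \eqref{eq:pointed} that are singular and not flat at $\bar x$. By Lemma~\ref{lem:flat}(a), these are the systems for which
\begin{equation}\label{eq:sandwich}
\spn\{v,w\}\subseteq L_A\subseteq\xi^\perp
\end{equation}
for some $(\xi,v,w)\in\Gamma$.

Fix such a triple. If its slope is infinite, no $A$ satisfies \eqref{eq:sandwich}. Otherwise $\spn\{v,w\}$ is the graph of a linear map $B$ on a subspace $X_0$, and the slope is $\|B\|$. Condition \eqref{eq:sandwich} reads $A|_{X_0}=B$ and $A^*y^*=-x^*$. In the decompositions $X_0\oplus X_0^\perp$ and $\R y^*\oplus(y^*)^\perp$, it prescribes the first block column and the first block row of $A$. These agree in the common block because $v,w\in\xi^\perp$. By Parrott's theorem \cite{Par}, the least norm of a $2\times2$ block operator with prescribed first row and first column is the larger of their norms. Here this is $\max\{\|x^*\|,\|B\|\}$.
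\end{proof}

\subsection{Persistence of Hoffman's Global Error Bound}

We say that a matrix $A$ has the \emph{Hoffman property} if there is $H(A)<\infty$ such that
\[
d(x,S(A,b))\le H(A)\,d(Ax+b,\Phi(x))\quad\text{for all }x\in\R^n\text{ and all }b\text{ with }S(A,b)\ne\emptyset .
\]

Every point of $G$ lies in the relative interior of exactly one face $F$. The cones $R(z)$, $T(z)$, $N(z)$ are constant on $\ri F$, and we denote them by $R(F)$, $T(F)$, $N(F)$. The subspace parallel to $F$ is $E(F)=R(F)\cap(-R(F))$.

A pair $(w,\xi)$ of nonzero vectors in $\R^n\times\R^m$ is \emph{adapted} to $A$ if $w\in L_A\subseteq\xi^\perp$. A face $F$ is \emph{critical} for $A$ if some pair in $E(F)\times N(F)$ is adapted to $A$. This means that $\ri F$ contains the points associated with a nondegenerate segment of solutions of a singular system $(A,b)$.

Let $U$ be an open set of matrices. We shall use the condition
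\begin{itemize}
\item[$\mathbf{(F)}$] Every singular system $(A,b)$ with $A\in U$ is flat at all its solutions.
\end{itemize}
By Lemma~\ref{lem:flat}(b), $\mathbf{(F)}$ says that $w\in R(z)$ whenever $(w,\xi)\in T(z)\times N(z)$ is adapted to a matrix in $U$. We need two lemmas on adapted pairs and critical faces.

\begin{lemma}\label{lem:adapt}
Let $(w,\xi)$ be adapted to $A\in U$.
\begin{itemize}
\item[\rm(a)] If $(w_k,\xi_k)\to(w,\xi)$ and $w_k\perp\xi_k$, then for large $k$ the pairs $(w_k,\xi_k)$ are adapted to matrices $A_k\to A$.
\item[\rm(b)] If $\mathbf{(F)}$ holds and $(w,\xi)\in E(F)\times N(F)$, then $T(F)\cap\xi^\perp\subseteq R(F)$ and $\spn N(F)=E(F)^\perp$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The Gram--Schmidt process gives orthogonal maps $O_k$, tending to the identity, that carry $\R w$ to $\R w_k$ and $\R\xi$ to $\R\xi_k$. For large $k$, the subspace $O_kL_A$ is the graph of a matrix $A_k$, and $A_k\to A$.

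(b) Let $v\in T(F)\cap\xi^\perp$. By (a), the pair $(w+tv,\xi)$ is adapted to a matrix in $U$ for small $t>0$. So $w+tv\in R(F)$ by $\mathbf{(F)}$. Since $-w\in R(F)$, we get $v\in R(F)$. In particular, the subspace $N(F)^\perp\subseteq T(F)\cap\xi^\perp$ lies in $E(F)$. The reverse inclusion always holds.
\end{proof}

\begin{lemma}\label{lem:faces}
Assume $\mathbf{(F)}$. Suppose that, for every compact $V\subseteq U$, the faces $F$ that are critical for matrices in $V$ give only finitely many subspaces $E(F)$. Then, for every compact $V\subseteq U$, there are only finitely many such faces.
\end{lemma}

\begin{proof}
Otherwise there are distinct faces $F_k$ with a common $E=E(F_k)$, and pairs of unit vectors $(w_k,\xi_k)\in E\times N(F_k)$ converging to a pair $(w,\xi)$ adapted to some $A\in U$. By Lemma~\ref{lem:adapt}(b), each $N_k=N(F_k)$ has nonempty interior in $E^\perp$. These interiors are pairwise disjoint, because an interior vector of $N_k$ exposes exactly $F_k$.

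Let $V\subseteq U$ be a compact neighborhood of $A$. By Lemma~\ref{lem:adapt}(a), there is an open ball $O$ of $E^\perp$ around $\xi$ such that $(w,\xi')$ is adapted to a matrix in $V$ for every $\xi'\in O$.

Let $\xi'\in O$ be a boundary point of some $N_k$ in $E^\perp$. A supporting hyperplane gives a nonzero $v\in E^\perp\cap T(F_k)$ with $v\perp\xi'$. By Lemma~\ref{lem:adapt}(b), $v\in R(F_k)$. By \eqref{eq:move}, there is a face $F'$ with $R(F')=R(F_k)+\R v$. Then $E(F')\supseteq E+\R v$ and $\xi'\in N(F')$. So $F'$ is critical for a matrix in $V$, and $\xi'$ lies in the proper subspace $E(F')^\perp$ of $E^\perp$.

By hypothesis, finitely many hyperplanes of $E^\perp$ therefore contain all boundary points in $O$ of all the cones $N_k$. They cut $O$ into finitely many open cells. For large $k$ the interior of $N_k$ meets $O$, so it contains one of these cells. This contradicts the disjointness of the interiors.
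\end{proof}

The following theorem describes all convex systems that satisfy the conclusion of Hoffman's theorem on an open set of matrices.

\begin{theorem}\label{thm:hoffman}
Let $G\subseteq\R^n\times\R^m$ be closed and convex, and let $U$ be an open set of $m\times n$ matrices. Consider the following statements:
\begin{itemize}
\item[\rm(i)] every $A\in U$ has the Hoffman property;
\item[\rm(ii)] $\mathbf{(F)}$ holds and, for every compact $V\subseteq U$, only finitely many faces of $G$ are critical for matrices in $V$;
\item[\rm(iii)] every system $(A,b)$ with $A\in U$ satisfies BCQ at all its solutions.
\end{itemize}
Then {\rm(i)}$\Leftrightarrow${\rm(ii)}$\Rightarrow${\rm(iii)}. If $G$ is semialgebraic, the three statements are equivalent.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:local}, applied at every point of $G$, shows that (i) implies (iii) and that (iii) is equivalent to $\mathbf{(F)}$.

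\medskip
(i)$\Rightarrow$(ii): Suppose that (ii) fails. By Lemma~\ref{lem:faces}, there are faces $F_k$, critical for matrices $A_k\to A\in U$, such that the subspaces $E_k=E(F_k)$ are distinct. Put $N_k=N(F_k)$, so that $\spn N_k=E_k^\perp$. Choose pairs of unit vectors $(w_k,\xi_k)\in E_k\times N_k$ adapted to $A_k$.

Along a subsequence, $(w_k,\xi_k)\to(w,\xi)$ and $N_k$ converges in the Painlev\'e--Kuratowski sense to a closed convex cone $N_\infty$. Put $E_\infty=N_\infty^\perp$ and $r=\dim E_\infty$. Then $(w,\xi)\in E_\infty\times N_\infty$ is adapted to $A$. Linearly independent vectors of $N_\infty$ are limits of vectors of $N_k$. So, after discarding finitely many indices, we have $\dim E_k\le r$ and $E_k\ne E_\infty$ for all $k$.

We first construct $B\in U$ such that
\begin{equation}\label{eq:generic}
L_B^\perp\cap\ri N_\infty\ne\emptyset
\qquad\text{and}\qquad
\dim(E_k\cap L_B)<\dim(E_\infty\cap L_B)\quad\text{for all }k.
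\end{equation}
Each $E_k\cap E_\infty$ is a proper subspace of $E_\infty$. When $\dim E_k=r$, the space $E_k^\perp\cap E_\infty^\perp$ is also a proper subspace of $E_\infty^\perp$. A countable union of proper subspaces has measure zero. Hence we can choose $w'\in E_\infty$ and $\xi'\in\ri N_\infty$, arbitrarily close to $w$ and $\xi$, such that
\[
w'\notin E_k\quad\text{and}\quad\dim(E_k\cap\xi'^\perp)\le r-1\qquad\text{for all }k.
\]
Consider the subspaces $L_B/\R w'$, where $B\in U$ and $(w',\xi')$ is adapted to $B$. By Lemma~\ref{lem:adapt}(a), they form a nonempty open subset of the Grassmannian of $(n-1)$-dimensional subspaces of the $(n+m-2)$-dimensional space $\xi'^\perp/\R w'$. Almost every member is in general position with respect to the images of all the spaces $E_k\cap\xi'^\perp$. For such a $B$, since $w'\notin E_k$,
\[
\dim(E_k\cap L_B)\le\max\{0,(r-1)+(n-1)-(n+m-2)\}=\max\{0,r-m\}.
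\]
On the other hand, $E_\infty$ and $L_B$ both contain $w'$ and lie in $\xi'^\perp$. So $\dim(E_\infty\cap L_B)\ge\max\{1,r-m+1\}$. This proves \eqref{eq:generic}.

We now use the Hoffman property of $B$. Since $\ker\pi_B=L_B^\perp$ meets $\ri N_\infty$, the set $W=\pi_BN_\infty$ equals the subspace $\pi_B(E_\infty^\perp)$. Put $Q_k=\pi_BN_k$, and let $P_W$ be the orthogonal projection onto $W$.

Every vector of $W$ is a limit of vectors of $Q_k$. Applying this to a basis of $W$ and its negative gives $P_WQ_k=W$ for large $k$. By Lemma~\ref{lem:mult}(a), unit vectors of $Q_k$ have preimages in $N_k$ that are bounded independently of $k$. All their limit points therefore lie in $W$, and so $Q_k\cap W^\perp=\{0\}$ for large $k$.

For such $k$ and $u\in Q_k$, choose $u'\in Q_k$ with $P_Wu'=-P_Wu$. Then $u+u'\in Q_k\cap W^\perp$, so $u'=-u$. Thus $Q_k$ is a subspace, which $P_W$ maps bijectively onto $W$. Consequently
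\[
n-\dim(E_k\cap L_B)=\dim\pi_B(E_k^\perp)=\dim Q_k=\dim W=n-\dim(E_\infty\cap L_B),
\]
contradicting \eqref{eq:generic}.

\medskip
(ii)$\Rightarrow$(i): Fix $A\in U$, put $L=L_A$, and write $P_D$ for the projection onto a closed convex set $D$.

\smallskip\noindent\emph{Claim. There is $c>0$ such that $\|P_L\xi\|\ge c\|\xi\|$ whenever $\xi=P_{N(z)}l$ with $z\in G$ and $l\in L$.}

\smallskip
Suppose not. By Moreau's decomposition, there are $z_k\in G$ and $l_k=\xi_k+w_k\in L$ with
\[
\xi_k\in N(z_k),\quad w_k\in T(z_k),\quad w_k\perp\xi_k,\quad\|\xi_k\|=1,\quad P_L\xi_k\to0 .
\]
Since $1=\ip{l_k}{\xi_k}=\ip{l_k}{P_L\xi_k}$, we have $\|l_k\|\to\infty$. Along a subsequence, $(w_k/\|w_k\|,\xi_k)$ therefore converges to a pair $(w,\xi)$ adapted to $A$. By Lemma~\ref{lem:adapt}(a), $(w_k,\xi_k)$ is adapted to some $A_k\to A$. By $\mathbf{(F)}$, $w_k\in R(z_k)$ for large $k$.

By \eqref{eq:move}, there is a face $F_k$ with $R(F_k)=R(z_k)+\R w_k$. Then $(w_k,\xi_k)\in E(F_k)\times N(F_k)$, so $F_k$ is critical for $A_k$. By (ii), we may assume that $E(F_k)=E$ is constant. Since $w_k\in E$ and $\xi_k\in E^\perp$, we have $\xi_k=P_{E^\perp}l_k$. The subspace $P_{E^\perp}L$ is closed, so $\xi=P_{E^\perp}l$ for some $l\in L$. But then $1=\|\xi\|^2=\ip\xi l=0$. This proves the claim.

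\smallskip
Now let $x\in S(A,b)$, $z=(x,Ax+b)$ and $u\in N_S(x)$. By (iii), $u=\pi_A\xi_0$ for some $\xi_0\in N(z)$. For $\varepsilon>0$, let $\xi_\varepsilon$ minimize $\varepsilon\|\xi\|^2+\|P_L(\xi-\xi_0)\|^2$ over $N(z)$. Comparison with $\xi_0$ gives $P_L\xi_\varepsilon\to P_L\xi_0$ as $\varepsilon\to0$. The optimality condition reads
\[
\xi_\varepsilon=P_{N(z)}\bigl(\varepsilon^{-1}P_L(\xi_0-\xi_\varepsilon)\bigr).
\]
By the claim, the vectors $\xi_\varepsilon$ have a limit point $\xi\in N(z)$ with $P_L\xi=P_L\xi_0$ and $c\|\xi\|\le\|P_L\xi_0\|\le\|u\|$. In particular $\pi_A\xi=u$. Lemma~\ref{lem:mult}(b) gives the Hoffman property with $H(A)=1/c$.

\medskip
(iii)$\Rightarrow$(ii) for semialgebraic $G$: By Lemma~\ref{lem:faces}, it suffices to prove the following for every closed ball $V\subseteq U$: the set $\mathcal E$ of subspaces $E(F)$, with $F$ critical for a matrix in $V$, is finite. Identifying subspaces with their orthogonal projectors, $\mathcal E$ is semialgebraic by the Tarski--Seidenberg theorem. If it is infinite, it contains an injective semialgebraic arc $t\mapsto E_t$ of subspaces of a fixed dimension $r$.

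A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function of one variable is piecewise $C^1$ (see \cite{vdD}). Hence, on some open interval, there are $C^1$ maps $z,v_1,\dots,v_r$ such that
\[
R(z(t))\cap(-R(z(t)))=E_t=\spn\{v_1(t),\dots,v_r(t)\},\qquad z(t)\pm2v_j(t)\in G,
\]
and $z(t)$ lies in the relative interior of a face that is critical for a matrix in $V$. By Lemma~\ref{lem:adapt}(b), $E_t=T(z(t))\cap(-T(z(t)))$. By \eqref{eq:move}, $T(z(t)+v_j(t))=T(z(t))$.

The velocity of a $C^1$ curve in $G$ and its negative are both tangent to $G$. Applying this to $z$ and $z+v_j$ gives $\dot v_j(t)\in E_t$ for all $j$. For a fixed vector $a$, the functions $\ip a{v_j(t)}$ therefore solve a homogeneous linear differential system. If they vanish at one time, they vanish identically. So $E_t^\perp$ is constant, a contradiction.
\end{proof}

\begin{remark}
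(a) The graph in Theorem~\ref{thm:hoffman} need not be polyhedral, and $H$ need not be locally bounded. Let $G$ be the epigraph of $f(x)=(x_1^2+x_2^2)^{1/2}$ on $\R^3$, and let $U$ be the open unit ball. Every singular system has the $x_3$-axis as its solution set and is flat, so the Hoffman property holds on $U$. Testing $f(x)\le\varepsilon x_3$ at $(0,0,-1)$ gives $H(0,0,\varepsilon)\ge1/\varepsilon$.

(b) Without semialgebraicity, (iii) does not imply (i). Let $G$ be the epigraph of the piecewise linear function that interpolates $e^x$ at the integers. All systems are locally polyhedral, so (iii) holds. But $A=0$ does not have the Hoffman property, because the slopes tend to $0$ at $-\infty$.
\end{remark}

\section{Persistence of Error Bounds for Semi-infinite and Conic Systems}

We begin with the setting of \cite{WTY}. For one inequality, persistence can be read from the unperturbed function alone.

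\begin{theorem}\label{thm:single}
Let $f:\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous and convex, with $f(\bar x)=0$. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] for all small $u\in\R^n$, the inequality $f(x)-\ip u{x-\bar x}\le0$ has a local error bound at $\bar x$;
\item[\rm(ii)] either $\inf f<0$, or the inequality $f(x)\le0$ has a local error bound at $\bar x$ and its solution set is polyhedral at $\bar x$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:local} gives (i)$\Rightarrow$(ii).

(ii)$\Rightarrow$(i): Let $\bar x=0$ and $g_u=f-\ip u\cdot$. Whenever $\inf g_u<0$, estimate \eqref{eq:Rob} applies. This covers all small $u$ if $\inf f<0$. So assume that $f\ge0$ and $g_u\ge0$. Near $0$, the zero set of $f$ is a polyhedral cone $C$, and $f\ge\tau^{-1}d(\cdot,C)$. Since $g_u\ge0$, we have $u\in C^\circ$, and hence $\ip ux\le\|u\|\,d(x,C)$. Therefore, near $0$,
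\[
g_u(x)\ge\max\{(\tau^{-1}-\|u\|)\,d(x,C),\ -\ip ux\}.
\]
For $\|u\|<\tau^{-1}$, the solution set is thus locally $\{x\in C:\ip ux\ge0\}$. Hoffman's theorem for this polyhedron gives the error bound.
\end{proof}

\begin{remark}
(a) Condition \eqref{eq:WTY} holds exactly when $\inf f<0$ or $\bar x$ is a sharp minimizer. Passing from a common constant to persistence thus replaces a single point by an arbitrary locally polyhedral set.

(b) For a semi-infinite system $f_i(x)\le0$, $i\in I$, with $I$ compact and $(i,x)\mapsto f_i(x)$ continuous, Theorem~\ref{thm:single} applied to $f=\max_if_i$ characterizes persistence under a perturbation common to all constraints. Theorem~\ref{thm:local} with $Y=C(I)$ covers independent perturbations. In \cite{WTY}, common perturbations suffice to test stability. For persistence they do not. The system $x_1\le0$, $-x_1\le0$, $x_1^2\le0$ in $\R^2$ satisfies (ii) at the origin. After replacing $x_1$ by $x_1+\varepsilon x_2$ in the first two constraints, it has no local error bound there.

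(c) The restriction to finitely many variables is necessary. In $\R\times\ell_2$, let $f$ be the distance to the nonpolyhedral cone $C=\{(s,y):\|y\|_1\le s\}$, and let $\|u\|<1$. If $u\notin C^\circ$, then $f-\ip u\cdot$ satisfies Slater's condition. If $u\in C^\circ=\{(-t,v):\|v\|_\infty\le t\}$, then $C^\circ$ coincides near $u$ with $u+P$ for a closed cone $P$, since at a point $u\ne0$ only finitely many constraints are nearly active. Hence $f-\ip u\cdot$ vanishes exactly on $P^\circ$ and dominates a positive multiple of $d(\cdot,P^\circ)$. The error bound therefore persists.
\end{remark}

For conic systems, which include semi-infinite linear systems, we can also characterize persistence of global error bounds when $b$ is restricted to an open set.

\begin{theorem}\label{thm:conic}
Let $\Phi\equiv K$, where $K$ is a closed convex cone in the Banach space $Y$. For an open set $\mathcal U\subseteq\mathcal L(\R^n,Y)\times Y$, the following statements are equivalent:
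\begin{itemize}
\item[\rm(i)] every feasible system $(A,b)\in\mathcal U$ has a global error bound;
\item[\rm(ii)] for every feasible $(A,b)\in\mathcal U$, each of the two systems $(A,b)$ and $(A,0)$ either is regular, or has a polyhedron as its solution set and satisfies BCQ at all its solutions.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Let $(A,b)\in\mathcal U$ and $x_0\in S(A,b)$. Apply \eqref{eq:EB} at $x_0+th$, divide by $t$ and let $t\to\infty$. This gives $d(h,S(A,0))\le\tau\,d(Ah,K)$. The same argument applies to $(A',b+(A-A')x_0)$ for all $A'$ near $A$. Theorem~\ref{thm:local} at the origin and Lemma~\ref{lem:mult}(a) now give the assertion about $(A,0)$.

Theorem~\ref{thm:local} also shows that every singular system in $\mathcal U$ is flat at all its solutions. It remains to prove that $S(A,b)$ is a polyhedron when $(A,b)$ is singular. Note that a feasible system is singular exactly when $K+A\R^n+\R b\ne Y$.

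Put $C=\{(x,t):Ax+tb\in K\}$, and let $(v,s)\in C$ be nonzero with $s\ge0$. Choose a small $u$ such that $s+\ip uv>0$ and $(A',b)\in\mathcal U$, where $A'=A-\ip u\cdot b$. The isomorphism $(x,t)\mapsto(x,t+\ip ux)$ maps $C$ onto $C'=\{(x,t):A'x+tb\in K\}$. It sends $(v,s)$ to a point with positive last coordinate. So $(A',b)$ is feasible, and it is singular because $A'\R^n+\R b=A\R^n+\R b$. In the half-space $t>0$, the set $C'$ is the cone over $S(A',b)$, which is polyhedral at each of its points. Hence $C$ is polyhedral at $(v,s)$. By Lemma~\ref{lem:klee}, $C\cap\{t\ge0\}$ is polyhedral, and so is its section $S(A,b)$.

(ii)$\Rightarrow$(i): First consider any system with a polyhedral solution set and BCQ at all solutions. On the relative interior of each of the finitely many faces of $S$, the cones $N_S(x)$ and $N(z)$ are constant. As in Lemma~\ref{lem:flat}(c), multipliers can be bounded uniformly. Lemma~\ref{lem:mult}(b) then gives a global error bound.

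It remains to treat a regular $(A,b)\in\mathcal U$. The system $(A,0)$ has a global error bound with some constant $\tau_0$, either by the preceding paragraph or by \eqref{eq:Rob} and homogeneity. Fix $x_0$ and $\delta$ as in \eqref{eq:RU}. For $h\in S(A,0)$ we have $K+Ah\subseteq K$, so \eqref{eq:RU} and \eqref{eq:Rob} remain true with $x_0+h$ in place of $x_0$. Every solution of $(A,b)$ is within $\tau_0\|b\|$ of such an $h$. Hence \eqref{eq:EB} holds near every solution with $\tau=\delta^{-1}(2+\|x_0\|+\tau_0\|b\|)$. By Lemma~\ref{lem:mult}, it holds globally.
\end{proof}

We finally consider linear matrix inequalities $Ax+b\succeq0$ in the space $Y=\mathbb S^p$ of symmetric $p\times p$ matrices. For a subspace $W\subseteq\R^p$, let $M|_W\in\mathbb S(W)$ be the restriction of the quadratic form $M$ to $W$, and put $A_Wh=(Ah)|_W$. We regard $\mathbb S(W)$ as the set of symmetric matrices with range in $W$. At a positive semidefinite matrix with kernel $W$, a direction $D$ is tangent to $\mathbb S^p_+$ exactly when $D|_W\succeq0$. A direction with $D|_W=0$ is feasible only if $DW=\{0\}$.

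We use the following theorem of Barvinok \cite{Bar}. Let $r\ge1$ and $q\ge r+2$. If an affine subspace of codimension $\binom{r+2}2$ meets $\mathbb S^q_+$ in a nonempty bounded set, then that set contains a matrix of rank at most $r$.

\begin{theorem}\label{thm:lmi}
Let $Ax+b\succeq0$ be feasible but not strictly feasible. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] every system near $(A,b)$ has a local error bound at each of its solutions;
\item[\rm(ii)] there is a solution $\bar x$ such that, with $W=\ker(A\bar x+b)$, the range of $A_W$ is a hyperplane of $\mathbb S(W)$ with a positive definite normal, and either $A_W$ is injective or $W=\R^p$.
\end{itemize}
In particular, {\rm(i)} requires that $n+1$ be a triangular number or exceed $p(p+1)/2$.
\end{theorem}

\begin{proof}
Call $Z\succeq0$ a \emph{certificate} if $\operatorname{tr}Z=1$ and $Z$ is orthogonal to $b$ and to the range of $A$. A feasible system is singular exactly when it has a certificate. If $\bar x$ is a solution and $W=\ker(A\bar x+b)$, the certificates are the trace-one positive semidefinite elements of $\mathbb S(W)$ orthogonal to the range of $A_W$.

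(i)$\Rightarrow$(ii): Fix a solution $\bar x$. Let $Z$ be a certificate of least rank $s$, with range $V\subseteq W$. Suppose that some $Z'\in\mathbb S(V)\setminus\R Z$ is orthogonal to the range of $A_V$. Then the line $Z+\R Z'$ contains a nonzero positive semidefinite matrix of smaller rank, which is impossible. So the range of $A_V$ is the hyperplane $Z^\perp$ of $\mathbb S(V)$. If $V=\R^p$, we are done.

Let $V\ne\R^p$. Suppose that $A_Vh=0$ for a unit vector $h$. Choose a small $D$ with $D|_V=0$ and $(Ah+D)V\ne\{0\}$. Put $A'=A+\ip h\cdot D$, and define $b'$ by
\[
A'\bar x+b'=A\bar x+b+\varepsilon P_{V^\perp}
\]
with $\varepsilon>0$ small. This matrix has kernel $V$, and $Z$ is a certificate for $(A',b')$. The direction $A'h$ is tangent but not feasible. So $(A',b')$ is singular and not flat at $\bar x$, contradicting (i) and Theorem~\ref{thm:local}.

Thus $A_V$ is injective, $n+1=\binom{s+1}2$, and $s\ge2$. The certificates form a bounded section of the positive semidefinite cone of $\mathbb S(W)$ by an affine subspace of codimension $n+1$. If $\dim W>s$, Barvinok's theorem with $r=s-1$ gives a certificate of rank less than $s$. Hence $W=V$, which proves (ii).

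(ii)$\Rightarrow$(i): There is a unique certificate $Z$, and its range is $W$. Let $(A_k,b_k)\to(A,b)$ be singular systems with certificates $Z_k$. Then $Z_k\to Z$. So the range of $Z_k$ contains a subspace $W_k\to W$, spanned by eigenvectors for its $\dim W$ largest eigenvalues.

Suppose that $A_kh$ is tangent at a solution of $(A_k,b_k)$. Its restriction to the range of $Z_k$ is positive semidefinite and orthogonal to $Z_k$, hence zero. Thus $(A_kh)|_{W_k}=0$. For large $k$, this forces $h=0$ if $A_W$ is injective, and $A_kh=0$ if $W=\R^p$. In both cases the direction is feasible. By Lemma~\ref{lem:flat}(b), all singular systems near $(A,b)$ are flat at all their solutions. Now (i) follows from Lemma~\ref{lem:flat}(c) and \eqref{eq:Rob}.
\end{proof}

\begin{corollary}
Suppose that $2\le n<p(p+1)/2$ and that neither $n$ nor $n+1$ is triangular. Let $Ax+b\succeq0$ be feasible. Then all nearby feasible systems have global error bounds if and only if the system is strictly feasible and either $Ah\succ0$ for some $h$, or $Ah\succeq0$ only for $h=0$.
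\end{corollary}

\begin{proof}
The stated conditions are open, and they imply (ii) of Theorem~\ref{thm:conic}. Here we use that a system $(A,0)$ with only the zero solution is flat, by Lemma~\ref{lem:flat}(b).

Conversely, persistence implies strict feasibility by Theorem~\ref{thm:lmi}. Suppose that $(A,0)$ is singular and has a solution $v\ne0$. Then $Av+Ax\succeq0$, $x\in v^\perp$, is a singular system in $n-1$ variables. Each nearby singular system is the section of a singular system $(A',0)$ with $A'$ near $A$. By Theorem~\ref{thm:conic} and Lemma~\ref{lem:flat}(b), these sections are flat at all their solutions. Theorem~\ref{thm:lmi} then shows that $n$ is triangular or exceeds $p(p+1)/2$, a contradiction.
\end{proof}

\begin{remark}
Condition (ii) of Theorem~\ref{thm:lmi} holds, for example, at $\bar x=0$ for
\[
\begin{pmatrix}x_1&x_2&x_1\\x_2&-x_1&x_2\\x_1&x_2&1\end{pmatrix}\succeq0 .
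\]
Jiang and Sturmfels \cite[Theorem 2]{JS} computed the Zariski closure of the set of linear maps under which $\mathbb S^p_+$ has a nonclosed image. They observed that a Chow form, which occurs in triangular dimensions, does not contribute to it. The injective case of (ii) corresponds to that component. Theorem~\ref{thm:lmi} concerns the Euclidean topology and decides persistence at every singular instance, including the nongeneric ones.
\end{remark}

\section{Conclusions}

For convex systems in finitely many variables, a local error bound that survives all small linear perturbations has one of two sources: Robinson's condition, or a locally polyhedral solution set with Lagrange multipliers (Theorem~\ref{thm:local}). This determines the linear radius of metric subregularity (Theorem~\ref{thm:radius}). Hoffman's theorem in its full form requires in addition that the critical faces be locally finite in number, which is automatic for semialgebraic data (Theorem~\ref{thm:hoffman}). The criteria become explicit for single inequalities, conic systems and linear matrix inequalities (Theorems~\ref{thm:single}, \ref{thm:conic} and \ref{thm:lmi}). We have not characterized the persistence of global error bounds for nonconic systems when the right-hand side is restricted to a small neighborhood.

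\end{document}
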